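# The Complexity of Optimal Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number of facets of the cells of an optimal $k$-point quantizer, for distributions on $\mathbb R^d$, $d\ge2$, with bounded support. If the density is bounded, every cell has $O(k^{1-1/d})$ facets. The mean number of facets per cell is then bounded for $d\le3$ and is $O(k^{1-3/d})$ for $d\ge4$. Examples show, along subsequences, that these exponents cannot be lowered. We also find the exact exponents for Hölder densities, and an infinitely differentiable density for which the number of facets is unbounded. The proofs rest on a sharp bound for the number of Delaunay edges of a point set of given size and spread.

*AMS subject classifications.* Primary 62H30, 52C45; secondary 94A29, 68U05.

*Key words and phrases.* Quantization error, complexity of a partition, Voronoi cell, Delaunay graph, spread.

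## 1 Introduction

We determine how fast the complexity of optimal partitions can grow with their size. Let $P$ be a distribution on $\mathbb R^d$ with bounded support. Its quantization error is

$$\Delta_k(P)=\min_{|O|\le k}\int \operatorname{dist}(x,O)^2\,dP(x).$$

A minimizer $O_k$ is an optimal set of prototypes, and its Voronoi cells form an optimal partition. If $P$ has a density, then $O_k$ has exactly $k$ points, each the centroid of its cell (Graf and Luschgy (2000), Section 4). The complexity of the partition is the largest number of halfspaces needed to describe one of its cells.

Pötzelberger (1999) compares $\Delta_k(P)$ with the quantization error of the empirical distribution $\hat P_n$. His Theorem 1 states that $\Delta_{k_i}(\hat P_{n_i})/\Delta_{k_i}(P)\to1$ almost surely if

$$(\varkappa_i\vee\hat\varkappa_i)\,k_i=o\big(\Delta_{k_i}(P)\,n_i/\log n_i\big),\tag{1}$$

where $\varkappa_i$ and $\hat\varkappa_i$ are the complexities of optimal partitions for $P$ and $\hat P_{n_i}$. His best explicit rate assumes that they are bounded. He suggests that the complexity does stay bounded as $k$ grows, but has only the trivial bound $k-1$ available.

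Later work supports this suggestion for densities that stay away from zero. Gruber (2004) showed, for continuous positive densities on regular compact sets, that the separation and the covering radius of optimal prototypes are of order $k^{-1/d}$. This bounds the number of facets of a cell that meet the support. Choksi and Lu (2020) give an explicit bound for the uniform distribution on the three-dimensional cube. Graf, Luschgy and Pagès (2012) estimate the probabilities and sizes of individual cells for wider classes of densities.

We show that the suggestion is false, even for smooth densities and even if cells may be changed on null sets. For bounded and for Hölder densities we replace $k-1$ by a bound with the best possible exponent. One might still hope that complicated cells are rare, so that the whole partition needs only $O(k)$ halfspaces. This holds for all bounded densities with bounded support if and only if $d\le3$.

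The underlying geometric problem was studied in $\mathbb R^3$ by Erickson (2003, 2005). The spread of a finite set is the ratio of its largest to its smallest distance. For $N$ points of spread $D$ in $\mathbb R^3$, he constructed Delaunay triangulations whose size has order $\min\{N^2,ND,D^3\}$, and he proved the upper bound $O(D^3)$. We show that for every $d\ge3$ the largest possible number of Delaunay edges has order

$$\min\{N^2,\;ND^{d-2},\;D^{2d-3}\}.$$

For $d=3$ our contribution is the upper bound $O(ND)$. For $d\ge4$ the result excludes the bound $O(D^d)$ that the three-dimensional case suggests.

## 2 Results

Throughout, $d\ge2$, and the assignment of cell boundaries is disregarded.

DEFINITION **1.** *Two points $p,q$ of a finite set $S\subset\mathbb R^d$ are neighbors if there is a point $z$, called a witness, whose nearest points in $S$ are exactly $p$ and $q$. The complexity $\varkappa(S)$ is the largest number of neighbors of a point of $S$. The mean complexity $\bar\varkappa(S)$ is the average number.*

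The neighbors of $p$ correspond to the facets of its Voronoi cell. Hence $\varkappa(O_k)$ is the complexity used in (1), and $k\bar\varkappa(O_k)$ is the total number of halfspaces needed for all cells. Pairs of neighbors are the Delaunay edges.

Let $C^0$ be the class of bounded measurable functions, with the supremum norm. For $\alpha=r+\beta$, with an integer $r\ge0$ and $0<\beta\le1$, let $C^\alpha$ consist of the functions on all of $\mathbb R^d$ whose derivatives up to order $r$ are bounded and whose derivatives of order $r$ are $\beta$-Hölder. Write $\|\cdot\|_\alpha$ for the usual norm, and put

$$\theta=\theta(\alpha)=\frac{d+2}{d\,(d+2+\alpha)}.$$

In particular, $\theta(0)=1/d$.

THEOREM **1.** *Let $P$ have bounded support and a density in $C^\alpha$, $\alpha\ge0$. There is a constant $C$ such that, for all $k\ge2$ and all optimal sets $O_k$,*

$$\varkappa(O_k)\le Ck^{(d-1)\theta},\qquad \bar\varkappa(O_k)\le C\big(1+k^{(2d-3)\theta-1}\big).$$

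Let $U$ be the open unit ball.

THEOREM **2.**

*(i) Let $\alpha\ge0$ and let $(\epsilon_k)$ be a positive null sequence. There is a density in $C^\alpha$, positive on $U$ and zero elsewhere, such that for infinitely many $k$ all optimal sets satisfy*

$$\varkappa(O_k)\ge\epsilon_k k^{(d-1)\theta},\qquad \bar\varkappa(O_k)\ge\epsilon_k k^{(2d-3)\theta-1}.$$

*(ii) Let $\psi_k=o(k^\epsilon)$ for every $\epsilon>0$. There is an infinitely differentiable density, positive on $U$ and zero elsewhere, such that for infinitely many $k$ all optimal sets satisfy $\varkappa(O_k)\ge\psi_k$.*

*(iii) These lower bounds on the numbers of halfspaces persist if the cells may be changed on $P$-null sets. For each of the values of $k$ in (i) or (ii), they also hold for the optimal sets of $\hat P_n$, almost surely for all large $n$.*

The complexity is also unbounded for a very simple distribution, which in the plane is uniform on a rectangle and a triangle. Write $x=(x',x_d)$.

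THEOREM **3.** *Let $P$ be uniform on $E_1\cup E_2$, where*

$$E_1=\{\|x'\|\le1,\ -1\le x_d\le0\},\qquad E_2=\{1+\|x'\|\le x_d\le2\}.$$

*There is $c>0$ such that $\varkappa(O_k)\ge ck^{(d-1)/(2d)}$ for all large $k$ and all optimal sets $O_k$.*

Theorems 1 and 2 rest on the following result and on the construction in its proof.

THEOREM **4.** *There are constants $c,C>0$, depending only on $d$, with the following properties. Let $N\ge2$ and $D\ge1$, and consider sets $S\subset\mathbb R^d$ with at most $N$ points and spread at most $D$.*

*(i) Every such set satisfies $\varkappa(S)\le CD^{d-1}$.*

*(ii) If $d\ge3$, every such set has at most $C\min\{N^2,ND^{d-2},D^{2d-3}\}$ pairs of neighbors.*

*(iii) If $d\ge3$, some such set has at least $c\min\{N^2,ND^{d-2},D^{2d-3}\}$ pairs of neighbors.*

For $d=3$, parts (i) and (iii) are due to Erickson (2003). For the term $D^3$ in (ii), when $d=3$, we use the theorem of Erickson (2005): *the Delaunay triangulation of a finite subset of $\mathbb R^3$ with spread $D$ has $O(D^3)$ faces.* Our argument alone would give $D^3\log(2D)$ there. Everything else is proved below.

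APPLICATION (Growth conditions).

(a) The mean complexity is bounded for every density in $C^\alpha$ with bounded support if and only if $(2d-3)\theta\le1$, that is,

$$\alpha\ge\frac{(d-3)(d+2)}{d}.$$

For $d\le3$ a bounded density suffices. For $d=4$ the critical smoothness is $3/2$.

(b) In Theorem 1, $\Delta_k(P)$ has order $k^{-2/d}$. The requirement that (1) places on $\varkappa_i$ is therefore met if

$$k_i^{\,1+2/d+(d-1)\theta}=o(n_i/\log n_i).$$

For bounded densities the exponent is $2+1/d$, whereas the trivial bound gives $2+2/d$. By Theorem 2, no smaller exponent guarantees this requirement throughout the class. In particular, it is not guaranteed by the exponent $1+2/d$, which corresponds to bounded complexity.

(c) By Theorem 2(iii), the observed complexity $\hat\varkappa_i$ can also be unbounded for a smooth density.

REMARK. 1. These lower bounds limit what can be deduced from (1). They do not assert inconsistency. The empirical error can also be studied without reference to complexity, see Graf and Luschgy (2002).

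2. Theorem 2 concerns subsequences. Theorem 3 holds for all large $k$, but the facets found in its proof have their witnesses outside the support. We do not know the exact order in that example.

## 3 Proof of the Theorems

The closed ball with center $x$ and radius $r$ is $K(x,r)$. Positive constants $c,C$ may change from line to line. Until the end of the proof of Theorem 4 they depend only on $d$.

Witnesses are stable: if the points of $S$ are moved slightly, the projection of a witness onto the new bisector of its pair is again a witness, close to the old one.

A *normal* of a finite set $A$ at $p\in A$ is a vector $v$ with $\langle v,p-x\rangle\ge0$ for all $x\in A$. The normals at $p$ form a convex cone. The first lemma is a discrete version of the classical fact that a convex body has few points with a large normal cone (Anderson and Klee (1952)).

LEMMA **1.** *Let $0<h\le1$. Let $A\subset\mathbb R^{d+1}$ lie in a ball of radius $C$ and have mutual distances at least $ch$. Suppose that at every point of $A$ there are $j$ normals of length at most $C$ which span a parallelepiped of $j$-dimensional volume at least $c$. Then $|A|\le C'h^{j-d-1}$, where $C'$ depends only on $c,C,d$.*

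PROOF. For each $p$, with normals $v_1,\dots,v_j$, form the points $p+\sum_i t_iv_i$ with $t_i\in h\mathbb Z\cap[0,1]$. There are at least $h^{-j}$ of them. Their mutual distances are at least $c'h$, since the least singular value of $(v_1,\dots,v_j)$ is bounded below.

If $v$ and $\tilde v$ are normals at different points $p$ and $\tilde p$, then

$$\langle p+v-\tilde p-\tilde v,\;p-\tilde p\rangle\ge\|p-\tilde p\|^2,$$

so $\|p+v-\tilde p-\tilde v\|\ge ch$. All the points formed lie in a ball of bounded radius. Comparing volumes gives $|A|h^{-j}\le C'h^{-d-1}$. □

LEMMA **2.** *Let $S\subset K(0,3)$ have mutual distances at least $h$, where $0<h\le1$. Call a pair of neighbors long if its distance is at least $1$. Let $N'$ be the number of points that belong to a long pair. Then $N'\le Ch^{1-d}$, and there are at most $CN'h^{2-d}$ long pairs.*

PROOF. Put $\hat x=(x,\|x\|^2)$ and $n_p=(2p,-1)$. For $p,x\in S$ we have $\|n_p\|\le7$, $\|\hat p-\hat x\|\le11$, and

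$$\langle n_p,\hat p-\hat x\rangle=\|p-x\|^2.\tag{2}$$

Thus $n_p$ is a normal of $\hat S$ at $\hat p$.

For each long pair $\{p,q\}$ choose a witness $z$, and let $\nu_{pq}$ be a positive multiple of $(2z,-1)$. Since $\langle(2z,-1),\hat x\rangle=\|z\|^2-\|z-x\|^2$, the functional $\langle\nu_{pq},\cdot\rangle$ attains its maximum on $\hat S$ exactly at $\hat p$ and $\hat q$. It is therefore a normal at both points, and it determines the pair.

The vector $\hat p-\hat q$ is orthogonal to $\nu_{pq}$, while its scalar product with $n_p$ is at least $1$. So $n_p$ has distance at least $1/11$ from the line $\mathbb R\nu_{pq}$. Lemma 1, applied with the two normals $n_p$ and $\nu_{pq}/\|\nu_{pq}\|$, gives $N'\le Ch^{1-d}$.

For the second assertion we charge each pair to one of its points and find a third normal at the other. Let $\eta=1/400$. Divide the long pairs into at most $C$ classes, according to the direction of $\nu_{pq}$, so that within a class the multiples can be chosen to satisfy

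$$\langle\nu_{pq},\nu_0\rangle=1,\qquad\|\nu_{pq}-\nu_0\|\le\eta$$

for a fixed unit vector $\nu_0$. From now on only pairs of one class are considered.

Let $T_p$ be the diameter of the set of vectors $\nu_{pq}$ belonging to the pairs that contain $p$. Charge each pair to a point at which this diameter is smaller, breaking ties arbitrarily. It suffices to show that a given point $q$ is charged at most $Ch^{2-d}$ times.

Write $T=T_q$. If $T=0$, then $q$ belongs to only one pair. Assume $T>0$, and let $A$ be the set of those $p$ for which $\{p,q\}$ is charged to $q$. Fix one of the vectors at $q$ and call it $\nu_*$.

Let $p\in A$ and write $\nu=\nu_{pq}$. Since $T_p\ge T$, there is a pair $\{p,q'\}$ whose vector $\nu'$ satisfies $\|\nu'-\nu\|\ge T/2$. Define

$$a=\frac{\nu-\nu_*}{T},\qquad w=\frac{\nu'-\nu}{\|\nu'-\nu\|},\qquad \tau=\langle n_p,\nu_0\rangle,\qquad m=n_p-\tau\nu.$$

The vectors $a,w,m$ are bounded and orthogonal to $\nu_0$. We claim that

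$$\operatorname{dist}(m,\mathbb Rw)\ge1/22.\tag{3}$$

Put $y=\hat p-\hat q$ and $y'=\hat p-\hat q'$. Both $\nu$ and $\nu'$ are normals at $\hat p$, and $\langle\nu,y\rangle=\langle\nu',y'\rangle=0$. Hence $\langle w,y\rangle\ge0\ge\langle w,y'\rangle$, and some convex combination $y''$ of $y$ and $y'$ is orthogonal to $w$. By (2),

$$\langle m,y\rangle\ge1,\qquad \langle m,y'\rangle=\|p-q'\|^2-\tau\langle\nu-\nu',y'\rangle\ge1-154\eta>\tfrac12.$$

Thus $\langle m,y''\rangle\ge1/2$. Since $\|y''\|\le11$, this proves (3).

The normals $\nu$ and $\nu+Tw/2$ are nearly parallel when $T$ is small. We compensate by stretching one coordinate. Let $\Pi$ be the orthogonal projection onto $\nu_0^\perp$, and put

$$\iota(x)=\big(\Pi\hat x,\ \langle\nu_*,\hat x-\hat q\rangle/T\big)\in\nu_0^\perp\times\mathbb R.$$

The set $\iota(A)$ lies in a ball of bounded radius, because for $p\in A$

$$|\langle\nu_*,\hat p-\hat q\rangle|=|\langle\nu_*-\nu_{pq},\hat p-\hat q\rangle|\le11T.$$

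Its mutual distances are at least $ch$, because $T\le1$ and $\nu_*-\nu_0$ is a vector in $\nu_0^\perp$ of length at most $\eta$.

If $v\perp\nu_0$ and $v+t\nu_*$ is a normal of $\hat S$ at $\hat p$, then $(v,tT)$ is a normal of $\iota(A)$ at $\iota(p)$. Apply this to $\nu/T$, to $(\nu+Tw/2)/T$ and to $n_p$. The second vector is a normal because $\nu+Tw/2$ lies on the segment from $\nu$ to $\nu'$. We obtain the three bounded normals

$$(a,1),\qquad(a+w/2,1),\qquad(m,0)+\tau T(a,1).$$

They span the same volume as $(a,1),(w/2,0),(m,0)$, and by (3) this volume is at least $1/44$. Lemma 1 with $j=3$ gives $|A|\le Ch^{2-d}$. □

The next lemma perturbs points on successively smaller scales. The idea comes from lexicographic liftings, used by Gonska and Padrol (2016) to construct neighborly Delaunay triangulations.

LEMMA **3.** *Let $u_1,\dots,u_M$ be distinct unit vectors in the hyperplane $\{x_d=0\}$, let $z_0=\sigma e_d$, and let $\epsilon>0$. There are points $p_i$ with $\|p_i-u_i\|<\epsilon$ such that any two of them are neighbors, with a witness at distance less than $\epsilon$ from $z_0$.*

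PROOF. We use induction on $M$, the case $M=1$ being trivial. Put $z_1=z_0+\epsilon e_d/2$. All $u_i$ lie on one sphere with center $z_1$. Choose $p_M$ on this sphere, with $\|p_M-u_M\|<\epsilon$ and with last coordinate $t>0$. Then

$$\|p_M-z_0\|^2=1+\sigma^2+\epsilon t>\|u_i-z_0\|^2.\tag{4}$$

For $i<M$, choose $\beta$ so that $v=u_i+\beta e_d$ satisfies $\langle v,p_M\rangle=1$. We have $\langle v,u_i\rangle=1$ and $\langle v,u_l\rangle<1$ for $l\ne i$. Hence, for small $\delta>0$, the point $z_1+\delta v$ is a witness for $\{u_i,p_M\}$ in $\{u_1,\dots,u_{M-1},p_M\}$, at distance less than $\epsilon$ from $z_0$.

Apply the induction hypothesis to $u_1,\dots,u_{M-1}$ and $z_0$, with a sufficiently small $\epsilon'$. The pairs containing $p_M$ keep witnesses by stability. By (4), the point $p_M$ does not disturb the witnesses of the other pairs. □

PROOF OF THEOREM 4. Scale $S$ so that its smallest distance is $1$. For $R=1,2,4,\dots$ with $R\le D$, consider the pairs of neighbors with $R\le\|p-q\|<2R$. Neighbors in $S$ remain neighbors in every subset that contains them. We may therefore apply Lemma 2, with $h=1/R$, to the part of $S$ in any ball of radius $3R$.

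Using the ball $K(p,3R)$, we see that $p$ belongs to at most $CR^{d-1}$ of these pairs. Summation over $R$ gives (i).

For (ii), take balls of radius $3R$ centered at the points of a maximal $R$-separated subset of $S$. Every pair under consideration lies in one of them. There are at most $C(D/R)^d$ balls, and each point lies in at most $C$ of them. By Lemma 2 the number of pairs is at most

$$C\min\{NR^{d-2},\;D^dR^{d-3}\}.$$

Summation gives $CND^{d-2}$ for $d\ge3$, and $CD^{2d-3}$ for $d\ge4$. The bound $CD^3$ for $d=3$ is Erickson's theorem, and $N^2$ is trivial.

For (iii) we place the points near a cylinder, as Erickson does with his helix. Let $g$ be small. Choose $M\ge2$ unit vectors in $\{x_d=0\}$ with mutual distances at least $2g$. This is possible for every $M\le cg^{2-d}$. Place copies of them at the heights $2g,4g,\dots,2Lg$, where $L\le1/g$.

The center of each layer is strictly nearer to that layer than to all the others. Applying Lemma 3 to each layer, with $\epsilon$ small enough, gives a set with mutual distances at least $g$, diameter at most $3$, and at least $L\binom M2$ pairs of neighbors. For large $D$ take

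$$g=3/D,\qquad M=\min\{N,\lfloor cg^{2-d}\rfloor\},\qquad L=\min\{\lfloor N/M\rfloor,\lfloor1/g\rfloor\}.$$

For bounded $D$, two points suffice. □

We turn to optimal prototypes. Constants may now depend on $P$ and $\alpha$. The method of adding and deleting a prototype is standard, see Gruber (2004) and Graf, Luschgy and Pagès (2012). We need it without a lower bound on the density.

LEMMA **4.** *Let $P$ be as in Theorem 1, let $k\ge2$, and put $\lambda=k^{-1-2/d}$. Every optimal set $O_k$ has the following properties.*

*A. If $\operatorname{dist}(y,O_k)\ge r>0$, then $P(K(y,r/4))\le C\lambda/r^2$.*

*B. Its mutual distances are at least $ck^{-1/d}$.*

*C. If $p$ and $q$ are neighbors, then $\operatorname{dist}(p,O_k\setminus\{p\})\ge c\min\{\|p-q\|,k^{-\theta}\}$.*

PROOF. Write $\Delta_j=\Delta_j(P)$, and let $f$ be the density. We have $cj^{-2/d}\le\Delta_j\le Cj^{-2/d}$. The upper bound comes from a grid. The lower bound holds because $j$ balls of radius $cj^{-1/d}$ have probability at most $1/2$.

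Let $O$ and $O'$ be optimal sets of sizes $k-1$ and $j$. Integrating

$$\operatorname{dist}(x,O)^2-\operatorname{dist}(x,O')^2\le\sum_{y\in O'}\big(\operatorname{dist}(x,O)^2-\|x-y\|^2\big)_+$$

gives $\Delta_{k-1}-\Delta_j\le j(\Delta_{k-1}-\Delta_k)$. Taking for $j$ a large constant multiple of $k$, we obtain $\Delta_{k-1}-\Delta_k\ge c\lambda$.

Let $B_p$ be the cell of $p\in O_k$. Since $p$ is its centroid, assigning this cell to another prototype $\tilde p$ raises the error by $P(B_p)\|p-\tilde p\|^2$. Hence

$$P(B_p)\,\|p-\tilde p\|^2\ge c\lambda.\tag{5}$$

In an optimal partition of size $k+1$, at least half the cells have probability at most $2/(k+1)$. Their centroids lie in a fixed bounded set, so two of them are within $Ck^{-1/d}$ of each other. Merging these two cells shows that $\Delta_k-\Delta_{k+1}\le C\lambda$. In the situation of A, adding $y$ to $O_k$ lowers the error by at least $r^2P(K(y,r/4))/2$. This proves A.

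The part of $B_p$ at distance between $\rho$ and $2\rho$ from $p$ is covered by at most $C$ balls of radius $\rho/4$ with centers in that part. Apply A and sum over $\rho=r,2r,4r,\dots$. For every $r>0$ this gives

$$P(B_p)\le P(K(p,r))+C\lambda/r^2.\tag{6}$$

With $r=k^{-1/d}$ we get $P(B_p)\le C/k$, and B follows from (5).

For C, put $r=\min\{\|p-q\|/2,k^{-\theta}\}$. The closed cell of $p$ is convex and contains a witness for $\{p,q\}$. It therefore contains a point $y$ with $\|y-p\|=r$. We have

$$\sup_{K(y,2r)}f\le C\big(r^{-d}P(K(y,r/4))+r^\alpha\big).\tag{7}$$

For $\alpha=0$ this is trivial. For $\alpha>0$, the function $f$ differs on $K(y,2r)$ by at most $Cr^\alpha$ from its Taylor polynomial at $y$. By equivalence of norms on polynomials of bounded degree, the supremum of that polynomial on $K(y,2r)$ is at most $C$ times its mean absolute value on $K(y,r/4)$. This gives (7).

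Since $r\le k^{-\theta}$, we have $r^\alpha\le\lambda r^{-d-2}$. Now A, (6) and (7) give $P(B_p)\le C\lambda/r^2$, and (5) proves C. □

PROOF OF THEOREM 1. First consider pairs of neighbors at distance at most $k^{-\theta}$. Fix $p$ and put $\ell=\operatorname{dist}(p,O_k\setminus\{p\})$. By Lemma 4.C, the partners of $p$ in such pairs lie in $K(p,C\ell)$. Applied to the partners themselves, the same statement shows that their mutual distances are at least $c\ell$. So $p$ belongs to at most $C$ such pairs.

Let $S$ be the set of prototypes that belong to one of the remaining pairs. By Lemma 4.C its mutual distances are at least $ck^{-\theta}$, so its spread is at most $Ck^\theta$. The remaining pairs are pairs of neighbors in $S$. Theorem 4 now gives the bound on $\varkappa$, and for $d\ge3$ the bound on $\bar\varkappa$. For $d=2$ the graph of neighbors is planar, so $\bar\varkappa<6$. □

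PROOF OF THEOREM 3. Put $h=k^{-1/d}$. For $y\in E_1\cup E_2$ and $r\le1$ we have $P(K(y,r))\ge cr^d$. Lemma 4.A therefore gives $\operatorname{dist}(y,O_k)\le Ch$ on the support. For large $k$ no cell meets both of the convex sets $E_1$ and $E_2$, so every prototype lies in one of them.

Let $z=(y,t)$, with $y\in\mathbb R^{d-1}$, $\|y\|\le1/10$ and $1/4\le t\le3/4$. If $q\in E_1$ is a prototype nearest to $z$, then $\|q'-y\|^2+t^2\le(t+Ch)^2$, so

$$\|q'-y\|\le C\sqrt h.\tag{8}$$

If $p\in E_2$ is a prototype nearest to $z$, then $\|z-p\|\le\|z-e_d\|+Ch$, and

$$Ch\ge\|z-p\|^2-\|z-e_d\|^2\ge2\langle e_d-z,p-e_d\rangle\ge\tfrac3{10}(p_d-1)\ge c\|p-e_d\|.$$

By Lemma 4.B, at most $C$ prototypes $p$ can occur in this way.

For $t=1/4$ the nearest prototypes lie in $E_1$, and for $t=3/4$ they lie in $E_2$. For some intermediate $t$ there are nearest prototypes in both. Points with three or more nearest prototypes lie in finitely many affine subspaces of dimension at most $d-2$. For almost every $y$ we thus obtain a witness for a pair $p\in E_2$, $q\in E_1$.

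By (8), at least $ch^{-(d-1)/2}$ different prototypes $q$ occur. One of the prototypes $p$ is a neighbor of a fixed fraction of them. □

It remains to make the extremal configurations optimal for a single density. Optimal sets do not change when a measure is multiplied by a constant, so we normalize only at the end. Call a finite set *$(a,b)$-rich* if it has at least $b$ pairs of neighbors with a witness in $U$, and one of its points belongs to at least $a$ such pairs.

LEMMA **5.** *Let $f_0\ge0$ be continuous, not identically zero, and supported in $\bar U$. Let $K(x_0,R)\subset U$ be disjoint from its support, and let $\alpha\ge0$ and $\tau>0$. There is $c>0$ such that the following holds for arbitrarily large $k$. There is an infinitely differentiable function $\varphi\ge0$, supported in $K(x_0,R)$ and with $\|\varphi\|_\alpha\le\tau$, such that every optimal set of size $k$ for $f_0+\varphi$ is $(ck^{(d-1)\theta},ck^{(2d-3)\theta})$-rich.*

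PROOF. Constants may depend on the data of the lemma, but not on the small parameter $g$.

The layers constructed for Theorem 4(iii) give at least $cg^{3-2d}$ pairs of neighbors, with witnesses near the centers of the layers. For $d=2$ the construction applies with $M=2$.

A second configuration consists of the origin and at least $cg^{1-d}$ unit vectors $u$ with mutual distances at least $g$. Each $u$ is a neighbor of the origin, with witness $u/2$.

Place the two configurations a large fixed distance apart, shrink their union into $K(x_0,R/10)$, and rename the parameter. For every small $g$ we obtain a set $S\subset K(x_0,R/10)$ with mutual distances at least $g$. It is $(cg^{1-d},cg^{3-2d})$-rich, with witnesses in $K(x_0,R/10)$.

Let $\chi$ be a smooth radial probability density supported in $K(0,1)$. Put

$$\rho=g/100,\qquad \varphi(x)=\gamma\rho^\alpha\sum_{p\in S}\chi\big((x-p)/\rho\big).$$

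The summands have disjoint supports, so $\|\varphi\|_\alpha\le\tau$ for a suitable $\gamma>0$ independent of $g$. Each summand has mass $m=\gamma\rho^{d+\alpha}$ and centroid $p$. Put $\lambda=mg^2/100$, and let $O$ minimize

$$J(O)=\int\operatorname{dist}(x,O)^2\,(f_0+\varphi)(x)\,dx+\lambda|O|$$

over all finite nonempty sets. We claim that, for small $g$,

$$O\cap K(x_0,R/2)=S.\tag{9}$$

Every $p\in S$ is within $g/5$ of $O$. Otherwise, adding $p$ would lower the integral by at least $mg^2(0.19^2-0.01^2)>\lambda$. Consequently, the prototypes nearest to points of $K(p,\rho)$ lie in $K(p,g/4)$.

Every $x$ in the support of $f_0$ has distance less than $R/2$ from $O$. Otherwise, adding $x$ would lower the integral by at least $(R^2/8)\int_{K(x,R/8)}f_0$. By compactness this has a positive lower bound, whereas $\lambda\to0$ as $g\to0$. Hence the prototypes nearest to such $x$ lie outside $K(x_0,R/2)$.

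The balls $K(p,g/4)$ are disjoint and lie in $K(x_0,R/2)$. The prototypes in one of them therefore serve only the corresponding summand of $\varphi$. If there were two or more, replacing them by $p$ would lower $J$ by at least $\lambda-m\rho^2>0$. So there is exactly one, and it is the centroid $p$. Any further prototype in $K(x_0,R/2)$ would serve no point of the support and could be deleted. This proves (9).

The chosen witnesses are within $R/5$ of their pairs and at least $2R/5$ away from $O\setminus S$. They are therefore witnesses in $O$.

Put $k=|O|$. Every optimal set of size $k$ also minimizes $J$, and so is $(cg^{1-d},cg^{3-2d})$-rich. We have $k\ge|S|\to\infty$ as $g\to0$. Comparison with a grid of about $\lambda^{-d/(d+2)}$ points gives

$$\lambda k\le J(O)\le C\lambda^{2/(d+2)}.$$

Since $\lambda$ is a constant multiple of $g^{d+2+\alpha}$, this says that $k^\theta\le C/g$. □

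PROOF OF THEOREM 2. We first record a continuity property. Fix $k$, and let $\mu$ be a nonzero finite measure on $\bar U$, with a density, all of whose optimal sets of size $k$ are $(a,b)$-rich. Suppose that measures $\mu_l$ on $\bar U$, each with at least $k$ points in its support, satisfy

$$\sup_{O\in\bar U^k}\Big|\int\operatorname{dist}(x,O)^2\,d(\mu_l-\mu)\Big|\to0.\tag{10}$$

Then, for large $l$, all optimal sets of $\mu_l$ are $(a,b)$-rich. Indeed, these sets lie in $\bar U$, and every accumulation point in $\bar U^k$ is optimal for $\mu$. It therefore consists of $k$ distinct points and is rich. By stability of witnesses, so are all nearby configurations.

For (i), let $U_j$ be the open ball about $0$ of radius $1-2^{-j}$. Starting from $F_0=0$, we construct smooth functions $F_j\ge0$ with support in $U_{j+1}$, increasing integers $k_j$, and numbers $\delta_j>0$. At stage $j$ put

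$$\tau_j=2^{-j}\min\{1,\delta_1,\dots,\delta_{j-1}\}.$$

Choose a smooth function $\xi_j$, positive on $U_j$ and zero elsewhere, with $\|\xi_j\|_\alpha\le\tau_j$. Apply Lemma 5 to $f_0=F_{j-1}+\xi_j$, with $\tau=\tau_j$ and a ball in $U_{j+1}\setminus\bar U_j$. Take $k_j$ larger than its predecessor, and so large that $\epsilon_{k_j}$ is smaller than the constant of the lemma. With the resulting function $\varphi_j$, put

$$F_j=F_{j-1}+\xi_j+\varphi_j.$$

All optimal sets of size $k_j$ for $F_j$ are $(\epsilon_{k_j}k_j^{(d-1)\theta},\epsilon_{k_j}k_j^{(2d-3)\theta})$-rich. By the continuity property we can choose $\delta_j$ so that this remains true for every nonnegative function on $\bar U$ that is uniformly within $\delta_j$ of $F_j$.

The sequence $(F_j)$ converges in $C^\alpha$. Its limit $f$ is positive on $U$ and zero elsewhere, and

$$\sup|f-F_j|\le2\sum_{i>j}\tau_i\le\delta_j$$

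for every $j$. Normalizing $f$ proves (i).

For (ii), use $\alpha=j$ at stage $j$. Take $k_j$ so large that $ck_j^{(d-1)\theta(j)}\ge\psi_{k_j}$, and choose $\delta_j$ to preserve the richness given by Lemma 5. The sequence $(F_j)$ then converges uniformly together with all its derivatives.

For (iii), let $H$ be an intersection of finitely many halfspaces that differs from a cell by a $P$-null set. Both sets are convex and $f>0$ on $U$, so their interiors coincide within $U$. Near a witness, the boundary of the cell is the bisector of the corresponding pair. Each bisector with a witness in $U$ must therefore be one of the hyperplanes that define $H$. These are the only bisectors we have counted.

Finally, the functions $O\mapsto\operatorname{dist}(x,O)^2$, $x\in\bar U$, are uniformly Lipschitz on the compact set $\bar U^k$. The strong law of large numbers therefore gives (10) almost surely for $\mu_n=\hat P_n$ and $\mu=P$. The continuity property yields the assertion about empirical optimal sets. □
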